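\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\GPD}{\mathrm{GPD}}
\newcommand{\CV}{\mathrm{CV}}

\begin{document}

\title[Studentized extremes and domains of attraction]{The residual coefficient of variation of a fixed number of extremes characterizes the domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $k\geq2$, consider the coefficient of variation of the excesses of the $k$ largest observations of an iid sample over the next one. We prove that it has a nondegenerate limit law if and only if the parent distribution belongs to a maximum domain of attraction, and that the limit determines the extreme value index. No moments, density or continuity are assumed. The only other possible limits are two constants, produced by slowly varying tails. The result holds for a general class of spread-to-location ratios of consecutive upper order statistics, which includes the ratio of two adjacent spacings. It rests on an exact characterization: a continuous distribution for which the law of such a ratio does not depend on the threshold is generalized Pareto, up to location. This also gives a multiple threshold test that is distribution free under all generalized Pareto laws and consistent against every continuous alternative.
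\end{abstract}

\maketitle

\section{Introduction}

Classical extreme value theory starts from an assumption. A distribution function $F$ is in the maximum domain of attraction of
\[
H_{\xi}(x)=\exp\{-(1+\xi x)^{-1/\xi}\},\qquad 1+\xi x>0,
\]
written $F\in D(H_\xi)$, if the maximum of an independent and identically distributed (iid) sample converges in law to $H_\xi$ after centering and scaling by suitable constants. By the theorem of Pickands~\cite{Pickands} and Balkema and de Haan~\cite{BdH}, this happens exactly when the residual variable $X_t=(X-t\mid X>t)$, suitably scaled, converges as $t$ approaches the upper endpoint to the generalized Pareto distribution $\GPD(\xi,\psi)$, whose tail is $(1+\xi x/\psi)_+^{-1/\xi}$ for $x>0$.

The constants are unknown in practice, so many methods use statistics from which they cancel. The residual coefficient of variation ($\CV$) is one of them. When the variance is finite, $\CV(X_t)$ is constant in $t$ only for the $\GPD$, see Gupta and Kirmani~\cite{GK}. Castillo \emph{et al.}~\cite{CDL} based the $\CV$-plot on this fact. For an ordered sample $X_{(1)}\leq\dots\leq X_{(n)}$, the point of the plot that retains $k$ excesses is
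\begin{equation}\label{eq:cv}
cv_{k,n}=\frac{\operatorname{sd}\{X_{(n-k+i)}-X_{(n-k)}:1\leq i\leq k\}}{\operatorname{mean}\{X_{(n-k+i)}-X_{(n-k)}:1\leq i\leq k\}}.
\end{equation}
Castillo and Padilla~\cite{CP} test for a $\GPD$ tail by comparing such values over several thresholds. Their asymptotic theory needs $\xi<1/4$, and they reach heavier tails through a transformation that depends on preliminary estimates.

The population $\CV$ may fail to exist, but the \emph{law} of \eqref{eq:cv} always exists. If $F\in D(H_\xi)$ and $k$ is fixed, this law converges, whatever the value of $\xi$. Limits of this kind underlie the test of Segers and Teugels~\cite{ST}, the fixed-$k$ inference of M\"uller and Wang~\cite{MW} and extreme U-statistics~\cite{OSZ}. A diagnostic is read in the opposite direction, from the stability of the statistic to the model. This raises the question whether normalizing extremes by the sample itself produces new limit laws, or attracts distributions that cannot be normalized by constants.

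For sums, the corresponding question was posed by Logan, Mallows, Rice and Shepp~\cite{LMRS}, and settled by Gin\'e, G\"otze and Mason~\cite{GGM} and by Chistyakov and G\"otze~\cite{CG}. For extremes, converse theorems are known when only the scale is removed. Convergence of quotients such as $X_{(n-1)}/X_{(n)}$ characterizes regular variation, see Smid and Stam~\cite{SS}, Bingham and Teugels~\cite{BT} and, for subordinators, Kevei and Mason~\cite{KM}. The consistency of Hill's estimator does so too~\cite{Mason}, and Klar~\cite{Klar} characterizes the Pareto law by a scale invariant plot that needs no moments. These results concern $\xi>0$. To cover all the domains of attraction, Lo~\cite{Lo} uses a family of nine statistics that converge in probability. We know of no earlier converse for the law of \eqref{eq:cv}, even when $k=2$.

The main result of this paper, Theorem~\ref{thm:main}, answers the question for every distribution $F$ and every fixed $k\geq2$:
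\[
cv_{k,n}\text{ has a nondegenerate limit law}\iff F\in D(H_\xi)\text{ for some }\xi\in\R.
\]
The limit determines $\xi$, and the degenerate limits are identified as well. The theorem holds for all the spread-to-location ratios of consecutive upper order statistics defined in Section~\ref{sec:stud}. In particular, the basic assumption of extreme value theory is equivalent to the existence of a nondegenerate limit law for one ratio formed from the three largest observations.

Removing both location and scale makes the problem nonlinear, and the law of the statistic at one threshold need not identify the residual distribution up to scale. For example, the quotient of two independent copies of $Y$ has the same law as that of two copies of $1/Y$. Section~\ref{sec:exact} shows that a continuous distribution for which the law is the same at \emph{all} thresholds is a shifted $\GPD$. Section~\ref{sec:doa} deduces the main theorem by a compactness argument. In Section~\ref{sec:test} the exact result is turned into a multiple threshold test for continuous data, which needs neither moments nor parameter estimates.

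\section{Studentized excesses}\label{sec:stud}

Fix integers $k\geq2$ and $r\geq0$, and put $N=k+r$ and $\one=(1,\dots,1)\in\R^k$. Let $L$ (location) and $S$ (spread) be continuous symmetric functions on $\R^k$ such that
\[
L(ax+b\one)=aL(x)+b,\qquad S(ax+b\one)=aS(x)\qquad(a>0,\ b\in\R).
\]
Assume that $\min x\leq L(x)\leq\max x$, and that $S(x)>0$ unless all coordinates of $x$ are equal. Then $T=S/L$ is a continuous, scale invariant map from $[0,\infty)^k\setminus\{0\}$ to $[0,\infty]$. We set $T(0)=0$, the value of $T$ at the other constant vectors. This convention matters only when there are ties.

For $y\in[0,\infty)^N$, let $T[y]$ be the value of $T$ at the $k$ smallest coordinates of $y$. The statistic studied in this paper is
\begin{equation}\label{eq:Tn}
T_n=T\bigl[X_{(n-N+1)}-X_{(n-N)},\dots,X_{(n)}-X_{(n-N)}\bigr],\qquad n>N,
\end{equation}
so that the $r$ largest observations are discarded. With $r=0$, the mean and the standard deviation give \eqref{eq:cv}, and the mean and half the mean difference give the Gini index of the excesses. With $k=2$, the minimum and the range give
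\begin{equation}\label{eq:ratio}
T_n=\frac{X_{(n-r)}-X_{(n-r-1)}}{X_{(n-r-1)}-X_{(n-r-2)}}.
\end{equation}
Laws of $T$ are always regarded as laws on the compact space $[0,\infty]$.

Write $\Fb=1-F$, and let $x_-$ and $x_+$ be the endpoints of the support of $F$. Let $E,E_1,E_2,\dots$ be independent standard exponential variables and let $h_\xi(s)=(e^{\xi s}-1)/\xi$, with $h_0(s)=s$. Then $h_\xi(E)$ is $\GPD(\xi,1)$, and we denote by $\nu_\xi$ the law of $T[h_\xi(E_1),\dots,h_\xi(E_N)]$.

Three elementary facts will be used repeatedly. First, by compactness there is $\kappa\geq1$ with $S/\kappa\leq\max x-\min x\leq\kappa S$. Consequently
\begin{equation}\label{eq:cone}
L(u)\geq2\kappa S(u)\quad\Longrightarrow\quad \tfrac12L(u)\leq u_i\leq\tfrac32L(u)\ \text{ for all }i.
\end{equation}
We fix a smooth nondecreasing function $\varphi$ that equals $0$ on $(-\infty,2\kappa]$ and $1$ on $[4\kappa,\infty]$.

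Second, every $x\in\R^k$ can be written uniquely as $y\one+\omega$, with $y=L(x)$ and $\omega\in\Omega=\{L=0\}$. Projection along $\one$ identifies $\Omega$ with the hyperplane $\{x_k=0\}$ and commutes with dilations. It therefore gives a measure $d\omega$ on $\Omega$, homogeneous of degree $k-1$, such that $dx=dy\,d\omega$.

Third, if $F$ is continuous, the $k$ smallest of $N$ observations, taken in random order, have the law
\[
\Pi(dx)=\tbinom Nk\,\Fb(\max x)^r\,F(dx_1)\cdots F(dx_k).
\]
If $F$ has a density $f$, put
\[
\Delta_0(x)=\Fb(\max x)^r\prod_{i=1}^kf(x_i),\qquad w_0=f^k\,\Fb^{\,r}.
\]
The inequality between the arithmetic and geometric means gives
\begin{equation}\label{eq:amgm}
\Delta_0(x)\leq\prod_{i=1}^k w_0(x_i)^{1/k}\leq\frac1k\sum_{i=1}^kw_0(x_i).
\end{equation}

For the $\CV$, the stochastic monotonicity of $\nu_\xi$ in $\xi$ is known, see \cite{AKP}. For a general $T$ we identify $\xi$ from the probability of small values. The leading term below is the one that Hotelling~\cite{Hotelling} used for the tail of Student's statistic in non-normal samples.

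\begin{lem}\label{lem:inj}
The laws $\nu_\xi$, $\xi\in\R$, have no atoms and are all different.
\end{lem}

\begin{proof}
Off the diagonal, $T$ is strictly decreasing in the direction $\one$. Its level sets are therefore Lebesgue null, and $\nu_\xi$ has no atoms.

Let $f$ be the $\GPD(\xi,1)$ density. For small $\eps$, the substitution $x=y(\one+\eps\omega)$ gives
\[
\eps^{1-k}\nu_\xi[0,\eps)=\tbinom Nk\int_{\{S(\omega)<1\}}\int_0^\infty y^{k-1}\Delta_0\bigl(y(\one+\eps\omega)\bigr)\,dy\,d\omega .
\]
Put
\[
J(\xi)=\int_0^\infty y^{k-1}w_0(y)\,dy=\int_0^\infty h_{-\xi}(s)^{k-1}e^{-Ns}\,ds .
\]
By \eqref{eq:amgm}, the inner integral above is at most $J(\xi)\,k^{-1}\sum_i(1+\eps\omega_i)^{-k}$. This bound and Fatou's lemma show that $\eps^{1-k}\nu_\xi[0,\eps)\to C_0J(\xi)$, where $C_0\in(0,\infty)$ does not depend on $\xi$. The function $J$ is finite and strictly decreasing for $\xi>-N/(k-1)$, and infinite otherwise.

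It remains to separate the values $\xi\leq-N/(k-1)$. Put $\beta=-1/\xi$, so that $N\beta\leq k-1$. After rescaling, the observations are $1-W_i$ with $\Pr(W_i\leq v)=v^\beta$ on $[0,1]$. If all $W_i<\eps/(2\kappa)$ then $T<\eps$, so $\nu_\xi[0,\eps)\geq(\eps/2\kappa)^{N\beta}$. Conversely, $T<\eps$ forces the $k$ smallest observations into an interval of length $\kappa\eps$. Conditioning on the largest of them gives
\[
\nu_\xi[0,\eps)\leq C\int_0^1v^{(r+1)\beta-1}\min(\eps^\beta,\eps v^{\beta-1})^{k-1}\,dv\leq C'\eps^{N\beta}\log(1/\eps).
\]
Hence $\log\nu_\xi[0,\eps)/\log\eps\to N\beta$, which determines $\xi$.
\end{proof}

\section{Threshold invariance}\label{sec:exact}

For $t<x_+$, let $\mu_t$ be the law of $T[Y_1,\dots,Y_N]$, where the $Y_i$ are independent copies of $X_t$. The next theorem is a counterpart of the characterization in \cite{GK} that needs no moments.

\begin{thm}\label{thm:exact}
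Let $F$ be a continuous distribution function. The following statements are equivalent.
\begin{enumerate}
\item $F$ is a $\GPD$ with a location parameter.
\item $\mu_t$ is the same for $F$-almost every $t$.
\item The law of $T_n$ is the same for all sufficiently large $n$.
\end{enumerate}
In this case $T_n$ has law $\nu_\xi$ for every $n>N$, where $\xi$ is the shape parameter.
\end{thm}

The main implication is (2)$\Rightarrow$(1). We first show that (2) forces a continuous density. The probability that the excesses nearly coincide then gives one integral equation for this density, and the deficit in \eqref{eq:amgm} gives a second one. Only the $\GPD$ satisfies both.

\subsection{Regularity}

Assume (2), and let $\nu$ be the common law. The map $t\mapsto\mu_t$ is weakly continuous on $(-\infty,x_+)$, so $\mu_t=\nu$ at every point $t<x_+$ of the support. Suppose that the support has a bounded gap $(t_1,t_2)$. Then $t_2<x_+$, since $F$ is continuous. The exceedances of $t_1$ and of $t_2$ have the same law, but $S/(L-t_1)<S/(L-t_2)$ almost surely. This contradicts $\mu_{t_1}=\mu_{t_2}$.

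Thus $F$ is strictly increasing on $I=(x_-,x_+)$, and $\mu_z=\nu$ for every $z\in I$. Put $G=\Fb^{\,N}$ and $c(\eps)=\int\varphi(\eps/t)\,\nu(dt)$. For $z\in I$ and $0<\eps\leq1$ we obtain
\begin{equation}\label{eq:basic}
\int\varphi\Bigl(\eps\,\frac{L(x)-z}{S(x)}\Bigr)\,\Pi(dx)=c(\eps)\,G(z).
\end{equation}
The restriction $\min x>z$ is not needed here, because by \eqref{eq:cone} it holds wherever the integrand is nonzero. The measure $\Pi$ charges every nonempty open subset of $I^k$, so $c(\eps)>0$.

\begin{lem}\label{lem:reg}
Under \textup{(2)}, $F$ has a continuous and positive density $f$ on $I$.
\end{lem}

\begin{proof}
Let $z$ range over a compact subset of $I$, and let $\delta$ be small. The constants below are uniform in $z$. Put $M(t)=F(z+t)-F(z)$, and subtract the identities \eqref{eq:basic} at $z$ and at $z+\delta$, with $\eps=1$. The resulting integrand is
\[
\varphi\bigl((L-z)/S\bigr)-\varphi\bigl((L-z-\delta)/S\bigr).
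\]
Where it is nonzero we have $\min x>z$, $R:=\max x-z\leq\frac32(L-z)$ and $L-z-\delta<4\kappa S$. If moreover $R\geq3\delta$, these inequalities give $S\geq R/(12\kappa)$. Hence the integrand is at most $C\min(1,\delta/R)$. Since $G(z)-G(z+\delta)\geq\Fb(z)^{N-1}M(\delta)$, it follows that
\begin{equation}\label{eq:boot}
M(\delta)\leq C\delta\,Q(\delta),\qquad Q(\delta)=\int_\delta^\infty M(t)^k\,t^{-2}\,dt .
\end{equation}
Now $k\geq2$ and $F$ is uniformly continuous. There is therefore $\delta_0>0$ such that
\[
-Q'(\delta)=\frac{M(\delta)^k}{\delta^2}\leq C M(\delta)^{k-1}\frac{Q(\delta)}{\delta}\leq\frac{Q(\delta)}{4\delta}\qquad(0<\delta\leq\delta_0).
\]
As $Q(\delta_0)\leq1/\delta_0$, we get $Q(\delta)=O(\delta^{-1/4})$, and then $M(\delta)=O(\delta^{3/4})$. Since $3k/4>1$, the integral $Q$ is bounded, and \eqref{eq:boot} improves to $M(\delta)=O(\delta)$. So $F$ has a locally bounded density on $I$.

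Let $\Theta(u)=S(u)^{-1}\varphi'(L(u)/S(u))$, with $\Theta=0$ on the diagonal. This function is continuous off the origin and bounded by $C/|u|$. By \eqref{eq:basic} and Tonelli's theorem,
\[
-c(1)\,G'(z)=\int\Theta(x-z\one)\,\Pi(dx)\qquad\text{for almost every }z\in I .
\]
The region $|x-z\one|<\eta$ contributes $O(\eta^{k-1})$, locally uniformly in $z$. By bounded convergence on the remaining region, the right side is continuous in $z$. It is positive because $\Theta>0$ on a nonempty open cone. Hence $G$, and with it $F$, is continuously differentiable on $I$ with nonzero derivative.
\end{proof}

From now on $g=-G'$, and $f=0$ outside $I$.

\subsection{Nearly equal excesses}

We now let $\eps\to0$ in \eqref{eq:basic}. The limit cannot simply be taken under the integral, because clusters near $x_+$ may dominate. This does happen for a $\GPD$ with very negative $\xi$. The next lemma deals with both possibilities.

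\begin{lem}\label{lem:dich}
Assume \textup{(2)}. Let $\Delta\geq0$ be a measurable function on $\R^k$ that vanishes when $\min x\geq x_+$. Suppose that, for some finite function $b$,
\begin{equation}\label{eq:H1}
\int\varphi\Bigl(\eps\,\frac{L(x)-z}{S(x)}\Bigr)\Delta(x)\,dx=b(\eps)\,G(z)\qquad(z\in I,\ 0<\eps\leq1).
\end{equation}
Suppose also that, for some integer $j\geq0$,
\begin{equation}\label{eq:H2}
t^{-j}\Delta(y\one+t\omega)\to w(y)P(\omega)\qquad(t\downarrow0)
\end{equation}
uniformly on compact subsets of $I\times\Omega$. Here $w\geq0$ and $P$ are continuous, $w\not\equiv0$, and $P>0$ off the origin. Put $p=k-1+j$. Then either $x_+<\infty$ and $G$ is a multiple of a power of $x_+-z$, or
\begin{equation}\label{eq:rep}
G(z)=A\int_z^{x_+}(y-z)^pw(y)\,dy+B\,(x_+-z)^p\qquad(z\in I)
\end{equation}
for constants $A>0$ and $B$. The last term is absent if $x_+=\infty$.
\end{lem}

\begin{proof}
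For $0<\eps<1/2$ and $z\in I$, let $\pi_{\eps,z}$ be the image under $x\mapsto L(x)$ of the positive measure
\[
\frac{\eps}{S(x)}\,\varphi'\Bigl(\eps\,\frac{L(x)-z}{S(x)}\Bigr)\Delta(x)\,dx .
\]
It is carried by $(z,\infty)$. Since $\eps\lambda\varphi'(\eps\lambda)\leq C\varphi(\lambda)$, we may differentiate \eqref{eq:H1} in $\eps$. We may also integrate the mass of $\pi_{\eps,z}$ in $z$, by Tonelli's theorem. The results are
\begin{equation}\label{eq:mom}
\int(y-z)\,\pi_{\eps,z}(dy)=\eps b'(\eps)G(z),\qquad \pi_{\eps,z}(\R)=b(\eps)g(z).
\end{equation}
The first identity holds for every $z$. The second holds, for each $\eps$, at almost every $z$.

The substitution $x=y\one+\eps(y-z)\omega$ shows that $\pi_{\eps,z}$ has the density
\[
\eps^{k-1}(y-z)^{k-2}\int_\Omega\frac{\varphi'(1/S(\omega))}{S(\omega)}\,\Delta\bigl(y\one+\eps(y-z)\omega\bigr)\,d\omega .
\]
By \eqref{eq:H2}, this density divided by $\eps^p$ converges to $A_0(y-z)^{p-1}w(y)$, uniformly on $(z,y_0]$ for each $y_0<x_+$. The constant $A_0\in(0,\infty)$ does not depend on $z$. Applying the first identity in \eqref{eq:mom} at a point where $w>0$, we see that $\eps b'(\eps)/\eps^p$ is bounded away from zero as $\eps\to0$. By integration, so is $b(\eps)/\eps^p$. Put
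\[
\gamma(\eps)=\frac{\eps b'(\eps)}{b(\eps)},\qquad\text{so that}\qquad \frac{d\log\bigl(b(\eps)/\eps^p\bigr)}{d\log\eps}=\gamma(\eps)-p .
\]
We will choose $\eps_n\to0$ such that $\eps_n^p/b(\eps_n)\to a\in[0,\infty)$. For almost every $z$, all the measures $\pi_n=\pi_{\eps_n,z}/b(\eps_n)$ have mass $g(z)$, and their first moments about $z$ are $\gamma(\eps_n)G(z)$.

\emph{Case $x_+=\infty$.} If $\gamma\geq p+1$ near zero, then $b(\eps)/\eps^p\to0$, which is false. So we can choose $\eps_n$ with $\gamma(\eps_n)\leq p+1$. The measures $\pi_n$ are then tight, and
\[
g(z)=aA_0\int_z^\infty(y-z)^{p-1}w(y)\,dy
\]
almost everywhere. Hence $a>0$, and integration in $z$ gives \eqref{eq:rep}.

\emph{Case $x_+<\infty$.} The points $x$ that contribute to $\pi_{\eps,z}$ satisfy
\[
L\leq x_++\kappa S\leq x_++\eps(L-z)/2 .
\]
So $\pi_{\eps,z}$ is carried by $\{0<y-z\leq(x_+-z)/(1-\eps/2)\}$. In particular $\gamma(\eps_n)$ is bounded, and we may assume that it converges to some $\gamma$. Any mass of $\pi_n$ that is not accounted for by the limiting density tends to $x_+$. Integrating the function $x_+-y$, which vanishes there, we obtain
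\begin{equation}\label{eq:end}
(x_+-z)g(z)-\gamma G(z)=aA_0\int_z^{x_+}(x_+-y)(y-z)^{p-1}w(y)\,dy
\end{equation}
almost everywhere.

If $b(\eps)/\eps^p$ is unbounded near zero, choose $\eps_n$ with $a=0$. Then \eqref{eq:end} says that $G$ is a multiple of $(x_+-z)^\gamma$.

Otherwise $\log(b(\eps)/\eps^p)$ is bounded near zero. By the mean value theorem we can then choose $\eps_n$ with $\gamma=p$, and necessarily $a>0$. The masses of the $\pi_n$ are bounded, so $w$ is integrable near $x_+$. Let
\[
K(z)=G(z)-\frac{aA_0}{p}\int_z^{x_+}(y-z)^pw(y)\,dy .
\]
Equation \eqref{eq:end} reads $-(x_+-z)K'(z)=pK(z)$, and this gives \eqref{eq:rep}.
\end{proof}

\subsection{Identification of the distribution}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given $X_{(n-N)}=t$, the $N$ excesses form an iid sample of $X_t$. Therefore, for continuous $\phi$ on $[0,\infty]$,
\[
\mathbb{E}\,\phi(T_n)=\frac{n!}{N!\,(n-N-1)!}\int_0^1\mu_{F^{-1}(u)}(\phi)\,u^{n-N-1}(1-u)^N\,du .
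\]
This shows that (2) implies (3). The converse follows from the same formula, since a bounded function on $(0,1)$ that is orthogonal to all large powers of $u$ vanishes almost everywhere. The residual distributions of a $\GPD$ differ only in scale, so (1) implies (2) with $\mu_t=\nu_\xi$. This also gives the last assertion of the theorem.

Assume (2). It is enough to show that $\Fb/f$ is affine on $I$. Indeed, the hazard rate $f/\Fb$ is integrable at $x_-$ and not at $x_+$. Then $x_-$ must be finite, and $F$ is a $\GPD$ with location $x_-$. The first alternative of Lemma~\ref{lem:dich} makes $\Fb/f$ affine, so in both applications below we may assume the second.

\emph{First equation.} By \eqref{eq:basic} and Lemma~\ref{lem:reg}, Lemma~\ref{lem:dich} applies to $\Delta_0$ with $j=0$, $w=w_0$ and $P=1$. Thus
\[
G(z)=A\,W(z)+B(x_+-z)^{k-1},\qquad W(z)=\int_z^{x_+}(y-z)^{k-1}w_0(y)\,dy<\infty .
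\]
Let $\Delta_*(x)=k^{-1}\sum_iw_0(x_i)$. By symmetry and homogeneity,
\begin{equation}\label{eq:star}
\int\varphi\Bigl(\eps\,\frac{L(x)-z}{S(x)}\Bigr)\Delta_*(x)\,dx=\alpha(\eps)W(z),
\end{equation}
where $\alpha(\eps)$ is the integral of $\varphi(\eps L(u)/S(u))$ over the hyperplane $u_1=1$. It is finite by \eqref{eq:cone}. From \eqref{eq:amgm}, \eqref{eq:basic} and \eqref{eq:star} we get $0\leq G\leq CW$. If $x_+<\infty$, then $W(z)=o((x_+-z)^{k-1})$ as $z\uparrow x_+$, and so $B=0$. In all cases,
\begin{equation}\label{eq:first}
\Fb(z)^N=A\int_z^{x_+}(y-z)^{k-1}w_0(y)\,dy .
\end{equation}
If $f\in C^i(I)$, this equation gives $f\in C^{i+k-1}(I)$. Hence $f$ is smooth on $I$.

\emph{Second equation.} Let $\Delta_1=\Delta_*-\Delta_0$. It is nonnegative by \eqref{eq:amgm}, and it vanishes when $\min x\geq x_+$. It satisfies \eqref{eq:H1}, by \eqref{eq:basic}, \eqref{eq:star} and \eqref{eq:first}. Let $\bar\omega$ be the mean of the coordinates of $\omega$. At $x=y\one+t\omega$, Taylor's formula shows that the deficits in the first and second inequalities of \eqref{eq:amgm} are, respectively,
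\[
t\,r\,(\max\omega-\bar\omega)\,\frac{w_0f}{\Fb}(y)+O(t^2)
\qquad\text{and}\qquad
\frac{t^2}{2k}\sum_i(\omega_i-\bar\omega)^2\,\frac{(w_0')^2}{w_0}(y)+O(t^3),
\]
uniformly on compact sets. The first deficit is exactly zero when $r=0$.

Suppose that $r\geq1$. Then \eqref{eq:H2} holds for $\Delta_1$ with $j=1$ and $w=w_0f/\Fb$. Differentiating \eqref{eq:rep} and \eqref{eq:first} $k+1$ times, we find that $w_0'$ is a constant multiple of $w_0f/\Fb$. So $w_0$ is a multiple of a power of $\Fb$, and $f=C\,\Fb^{\,1+\xi}$ for some real $\xi$. Hence $(\Fb/f)'=\xi$.

Suppose that $r=0$, so that $w_0=f^k$. If $f$ is constant on $I$, then $F$ is uniform and we are done. Otherwise \eqref{eq:H2} holds for $\Delta_1$ with $j=2$ and $w=(w_0')^2/w_0\not\equiv0$. Differentiating \eqref{eq:rep} and \eqref{eq:first} $k+2$ times, we find that $w_0''$ is a constant multiple of $(w_0')^2/w_0$. Thus $v=f'/f$ solves $v'=\theta v^2$ for a constant $\theta$. Since $v\not\equiv0$, it never vanishes, and $1/v$ is affine. Therefore
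\[
f(z)=Ce^{\gamma z}\qquad\text{or}\qquad f(z)=C|z-z_0|^{\gamma},\qquad\text{with }\gamma\neq0\text{ and }z_0\notin I .
\]
If $x_+=\infty$, or if $f$ is a power with $z_0=x_+$, integration shows that $\Fb/f$ is affine.

In the remaining case $x_+<\infty$ and $f(x_+-u)=f_0(1+\tau u+O(u^2))$, with $f_0>0$ and $\tau\neq0$. Then \eqref{eq:first} at $z=x_+-u$ becomes
\[
u^k\Bigl(1+\frac{k\tau}{2}\,u+O(u^2)\Bigr)=\frac Ak\,u^k\Bigl(1+\frac{k\tau}{k+1}\,u+O(u^2)\Bigr).
\]
This is impossible, because $k\geq2$.
\end{proof}

\section{Domains of attraction}\label{sec:doa}

In this section $F$ is an arbitrary distribution function. Let $U(s)=F^{-1}(1-e^{-s})$, where $F^{-1}$ is the left continuous inverse. We use two classical results.

The first is de Haan's criterion \cite[Theorem~1.1.6]{dHF}: $F\in D(H_\xi)$ if and only if there is a positive function $\sigma$ such that
\begin{equation}\label{eq:dehaan}
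\frac{U(s+a)-U(s)}{\sigma(s)}\to h_\xi(a)\qquad(s\to\infty,\ a\in\R).
\end{equation}
The second is Wiener's Tauberian theorem \cite[Theorem~9.7]{Rudin}. Let $v$ be bounded and measurable, and let $q\in L^1(\R)$ have a Fourier transform without zeros. If $\int v(s+a)q(a)\,da\to0$ as $s\to\infty$, then the same is true with any integrable function in place of $q$. Its use to remove the randomness of the threshold is familiar from the scale invariant problem \cite{SS,BT}.

\begin{thm}\label{thm:main}
Let $k\geq2$ and $r\geq0$ be fixed, let $L$ and $S$ be as in Section~\ref{sec:stud}, and let $T_n$ be the statistic \eqref{eq:Tn} of an iid sample from an arbitrary distribution $F$. Then $T_n$ converges in law on $[0,\infty]$ if and only if one of the following holds.
\begin{enumerate}
\item $F\in D(H_\xi)$ for some $\xi\in\R$. The limit is $\nu_\xi$.
\item $x_+=\infty$ and $\Fb$ is slowly varying at infinity. The limit is the constant $T(0,\dots,0,1)$.
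\item $x_+<\infty$ and $x\mapsto\Fb(x_+-1/x)$ is slowly varying at infinity. The limit is the constant $0$.
\end{enumerate}
In particular, $T_n$ has a nondegenerate limit law if and only if $F$ belongs to a maximum domain of attraction, and the limit then determines $\xi$.
\end{thm}

\begin{proof}
Let $\lambda_s$ be the law of $T[U(s+E_1)-U(s),\dots,U(s+E_N)-U(s)]$. Represent the sample as the image under $U$ of an exponential sample. The law of $T_n$ is then $\int\lambda_s\,q_n(s)\,ds$, where $q_n$ is the density of the $(N+1)$th largest of $n$ standard exponential variables.

For $a<b\leq c$ and large $s$, define
\[
\rho_s(a,b,c)=\frac{U(s+b)-U(s+a)}{U(s+c)-U(s+a)}\in[0,1],\qquad\text{with }0/0=1 .
\]
This ratio is nondecreasing in $b$ and nonincreasing in $a$ and in $c$. It satisfies
\begin{equation}\label{eq:cocycle}
\rho_s(a,b,c')=\rho_s(a,b,c)\,\rho_s(a,c,c')\qquad(c\leq c').
\end{equation}
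If $B_1<\dots<B_N$ are the ordered values of $a+E_1,\dots,a+E_N$, then $\lambda_{s+a}$ is the law of
\begin{equation}\label{eq:Trho}
T\bigl(\rho_s(a,B_1,B_k),\dots,\rho_s(a,B_{k-1},B_k),1\bigr).
\end{equation}

\emph{Step 1: the three conditions, and sufficiency.}
We claim that (2) is equivalent to $\rho_s(a,b,c)\to0$ for all $a<b<c$, and that (3) is equivalent to $\rho_s(a,b,c)\to1$ for all $a<b<c$.

By inversion, (2) says that $U(s)\to\infty$ and $U(s+h)/U(s)\to\infty$ for every $h>0$, see \cite[Section~2.4]{BGT}. Applied to $1/(x_+-X)$, the same fact shows that (3) says that $x_+<\infty$ and
\[
x_+-U(s+h)\leq o(1)\,(x_+-U(s))\qquad\text{for every }h>0 .
\]
If $F$ has an atom at $x_+$, both this condition and (3) hold trivially. These forms of (2) and (3) give the stated limits of $\rho_s$.

For the converses, fix $h>0$ and put $d(s)=U(s+h)-U(s)$. Suppose that $\rho_s\to0$ and let $\eta<1/2$. Then $0<d(s)\leq\eta\,d(s+h)$ for all $s$ beyond some $s_0$. Hence $U(s)\to\infty$, and summing backwards gives $U(s)\leq U(s_0+h)+2\eta\,d(s)$. As $\eta$ is arbitrary, $U(s+h)/U(s)\to\infty$. If $\rho_s\to1$, then $d(s+h)\leq o(1)\,d(s)$, and summing forwards gives (3). This proves the claim.

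By \eqref{eq:dehaan} and \eqref{eq:Trho}, each of (1), (2) and (3) makes $\lambda_s$ converge to the stated limit. The mass of $q_n$ moves to infinity, so the law of $T_n$ has the same limit.

\emph{Step 2: passing to fixed thresholds.}
From now on, suppose that $T_n$ converges in law to $\nu$. By Scheff\'e's lemma, $q_n(\log n+\cdot)$ converges in $L^1$ to
\[
q(a)=e^{-(N+1)a}\exp(-e^{-a})/N!\,.
\]
Its Fourier transform $\Gamma(N+1-it)/N!$ has no zeros. Put $\lambda_s=\nu$ for $s\leq0$. Since $\log(n+1)-\log n\to0$, we have $\int\lambda_{s+a}(\phi)q(a)\,da\to\nu(\phi)$ as $s\to\infty$, for every continuous $\phi$. By Wiener's theorem,
\begin{equation}\label{eq:wiener}
\int\bigl(\lambda_{s+a}(\phi)-\nu(\phi)\bigr)\chi(a)\,da\to0\qquad\text{for all }\chi\in L^1(\R).
\end{equation}

Take any sequence $s_n\to\infty$. Pass to a subsequence along which $\rho_n:=\rho_{s_n}$ converges at all rational triples $a<b<c$. It then converges at almost every triple. To see this, let $e=(-1,1,-1)$. Monotonicity and an intermediate rational triple give $\limsup\rho_n(x)\leq\liminf\rho_n(x+te)$ for $t>0$, whenever both points are ordered triples. On each line parallel to $e$, convergence can therefore fail only at countably many points. We write $\rho$ for the limit where it exists.

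By Fubini's theorem, for almost every $a$ the ratios $\rho_n(a,b,c)$ converge at almost every $(b,c)$. For such $a$ the variable \eqref{eq:Trho} converges almost surely, so $\lambda_{s_n+a}$ converges weakly. By \eqref{eq:wiener} and dominated convergence, applied to a countable dense set of functions $\phi$, its limit is $\nu$ for almost every $a$. We call $a$ \emph{good} if it has both properties.

For the rest of the proof let $\phi(t)=\varphi(1/t)$. For a vector $u\in[0,1]^k$ with $\max u=1$, \eqref{eq:cone} shows that $\phi(T(u))=0$ if $\min u<1/3$. Also $\phi(T(u))=1$ if $\min u$ is close enough to $1$.

\emph{Step 3: if $\nu(\phi)=0$, then $\rho_n\to0$ at every triple.}
Suppose that $\rho(a_0,b_0,c_0)>\delta>0$ at a rational triple, and take a good $a<a_0$. For large $n$, the function $b\mapsto\rho_n(a,b,c_0)$ maps $(b_0,c_0)$ into $[\delta,1]$. Divide $[\delta,1]$ into a fixed number of short intervals. With probability bounded away from zero, all the $B_i$ lie in $(b_0,c_0)$ and are mapped into the same short interval. On this event $\phi(T)=1$, by \eqref{eq:cocycle}. Hence $\nu(\phi)>0$, a contradiction. So $\rho_n\to0$ at rational triples, and by monotonicity at all triples.

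\emph{Step 4: if $\nu(\phi)>0$, then $\liminf\rho_n>0$ at every triple.}
By monotonicity it is enough to treat rational triples. Suppose that $\rho(a_0,b_0,c_0)=0$ at one of them. Let $c_*\geq b_0$ be the infimum of the rationals $c>b_0$ with $\rho(a_0,b_0,c)=0$. Then
\begin{equation}\label{eq:barrier}
\rho_n(a,b,c)\to0\qquad\text{whenever }a_0\leq a<b<c_*<c .
\end{equation}
For $b\leq b_0$ this follows from monotonicity. For $b>b_0$, choose rationals with $b<b'<c_*<c'<c$. Then $\rho(a_0,b_0,b')>0$ and $\rho(a_0,b_0,c')=0$. So \eqref{eq:cocycle} gives $\rho(a_0,b',c')=0$, and monotonicity applies again.

For $a\in(a_0,c_*)$, the quantity $e^{-Na}\lambda_{s_n+a}(\phi)$ is the integral of $\phi(T)$, with $T$ as in \eqref{eq:Trho}, against $N!\prod_ie^{-b_i}\,db_i$ over $a<b_1<\dots<b_N$. We split it into three regions.
\begin{itemize}
\item The region $b_k<c_*$ contributes at most $C(c_*-a)^k$.
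\item The contribution of $b_1<c_*<b_k$ tends to zero, by \eqref{eq:barrier}.
\item Call $Z_n(a)$ the contribution of $b_1>c_*$.
\end{itemize}
If $a<a'<c_*<b\leq c$, then $\rho_n(a,a',c)\to0$, and for large $n$
\[
\rho_n(a',b,c)=\frac{\rho_n(a,b,c)-\rho_n(a,a',c)}{1-\rho_n(a,a',c)}=\rho_n(a,b,c)+o(1).
\]
The function $\phi\circ T$ is uniformly continuous on $\{u\in[0,1]^k:\max u=1\}$, so $Z_n(a)-Z_n(a')\to0$. For good $a<a'$ in $(a_0,c_*)$ we conclude that
\[
\nu(\phi)\,\bigl(e^{-Na}-e^{-Na'}\bigr)\leq C(c_*-a)^k .
\]
Let $a'\uparrow c_*$ and then $a\uparrow c_*$. The left side is of exact order $c_*-a$, while $k\geq2$. This is a contradiction.

\emph{Step 5: if $\nu(\phi)>0$, then either $\nu=\delta_0$ and $\rho_n\to1$ at every triple, or $\nu\{0\}=0$ and $\limsup\rho_n<1$ at every triple.}
Write $U_n(a)=U(s_n+a)$. The statement $\rho_n(a,b,c)\to1$ means that
\[
U_n(c)-U_n(b)\leq o(1)\,\bigl(U_n(c)-U_n(a)\bigr).
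\]
If it holds for one $c>b$, it holds for all $c>b$. For smaller values this is monotonicity, and for $c'>c$ Step~4 gives $U_n(c')-U_n(b)\leq C(U_n(c)-U_n(b))$. The points $b>a$ with this property form a half-line, possibly empty. Let $\beta(a)\in[a,\infty]$ be its infimum.

For good $a$, the limit of \eqref{eq:Trho} is zero exactly when $\rho(a,B_1,B_k)=1$. Up to a null event, this means $B_1>\beta(a)$. Therefore
\[
\nu\{0\}=e^{-N(\beta(a)-a)},
\]
and $\ell=\beta(a)-a$ is the same for all good $a$. Moreover, for good $a$,
\begin{equation}\label{eq:less}
\limsup\rho_n(a,b,c)<1\qquad\text{if }a<b<\beta(a)\text{ and }c>b .
\end{equation}
Indeed, this upper limit is at most $\rho(a,b',c')$ for any point of convergence with $b<b'<c'<\min(c,\beta(a))$, and $\rho(a,b',c')<1$ by the definition of $\beta(a)$.

Suppose that $0<\ell<\infty$. Take good points $a<a'<a+\ell$, a point $b\in(a+\ell,a'+\ell)$ and $c>b$. Then $\rho_n(a,b,c)\to1$, while $\limsup\rho_n(a,a',c)<1$ by \eqref{eq:less}. Hence
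\[
1-\rho_n(a',b,c)=\frac{1-\rho_n(a,b,c)}{1-\rho_n(a,a',c)}\to0,
\]
which contradicts $b<\beta(a')$. So $\ell=0$ or $\ell=\infty$. Since good points are dense, monotonicity gives the two alternatives.

\emph{Step 6: conclusion.}
Which alternative occurs in Steps 3 and 5 depends only on $\nu$, and not on the sequence $s_n$. If $\nu(\phi)=0$, then $\rho_s\to0$ as $s\to\infty$, and (2) holds by Step~1. In the same way, $\nu=\delta_0$ gives (3).

In the remaining case, Steps 4 and 5 show that the increments of $U_n$ over any two fixed bounded intervals are eventually positive and of the same order. By Helly's theorem, along a further subsequence,
\[
\frac{U_n(a)-U_n(0)}{U_n(1)-U_n(0)}\to V(a)\qquad(a\in\R),
\]
where $V$ is finite and strictly increasing. For good $a$, the variable $T[V(a+E_1)-V(a),\dots,V(a+E_N)-V(a)]$ has law $\nu$.

For any $a_0$, the distribution of $V(a_0+E)$ is therefore continuous and satisfies condition (2) of Theorem~\ref{thm:exact}. It is a $\GPD$ with location, and its shape parameter satisfies $\nu_\xi=\nu$. By Lemma~\ref{lem:inj}, $\xi$ depends neither on $a_0$ nor on the subsequence. Comparing quantile functions, $V$ is an affine function of $h_\xi$ on every half-line $(a_0,\infty)$. Since $V(0)=0$ and $V(1)=1$, we get $V=h_\xi/h_\xi(1)$.

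Every sequence $s_n\to\infty$ thus has a subsequence with this same limit. So \eqref{eq:dehaan} holds with $\sigma(s)=(U(s+1)-U(s))/h_\xi(1)$, and $F\in D(H_\xi)$.
\end{proof}

The smallest case of the theorem involves only three observations.

\begin{cor}\label{cor:ratio}
Fix $r\geq0$. The ratio \eqref{eq:ratio} of two adjacent spacings, with $0/0=0$, has a nondegenerate limit law if and only if $F\in D(H_\xi)$ for some $\xi\in\R$. The limit is then the law of
\[
h_\xi\Bigl(\frac{E_1}{r+1}\Bigr)\Big/\,h_{-\xi}\Bigl(\frac{E_2}{r+2}\Bigr).
\]
\end{cor}

\begin{proof}
The two smallest of $r+2$ standard exponential variables are distributed as $E_2/(r+2)$ and $E_2/(r+2)+E_1/(r+1)$. This identifies $\nu_\xi$, and Theorem~\ref{thm:main} gives the rest.
\end{proof}

The next statement is a form of the Pickands--Balkema--de Haan theorem in which no scale function appears.

\begin{cor}\label{cor:pbdh}
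Let $F$ be continuous and let $X_t'$ be an independent copy of $X_t$. Then $F$ belongs to a maximum domain of attraction if and only if, as $t\uparrow x_+$, the quotient $X_t/X_t'$ converges in law to a distribution on $(0,\infty)$ other than the unit mass at $1$.
\end{cor}

\begin{proof}
The direct implication follows from \cite{BdH,Pickands}. For the converse take $k=2$, $r=0$ and $T=\max/\min-1$. Then $\mu_t$ converges to a law other than $\delta_0$ and $\delta_\infty$. The law of $T_n$ is a mixture of the $\mu_t$ at thresholds tending to $x_+$, so it has the same limit. Only case (1) of Theorem~\ref{thm:main} is possible.
\end{proof}

Theorem~\ref{thm:main} also settles the scope of the self-normalized limits used in \cite{MW}. Suppose that, for some fixed $k\geq2$, the vector
\[
\Bigl(\frac{X_{(n-k+i)}-X_{(n-k)}}{X_{(n)}-X_{(n-k)}}\Bigr)_{1\leq i\leq k},\qquad\text{with }0/0=1,
\]
has a nondegenerate limit law. Then $cv_{k,n}$ converges, being a continuous function of it. In cases (2) and (3) the vector tends to a constant, by Step~1. Hence $F$ belongs to a maximum domain of attraction.

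The proofs require the threshold to be the order statistic immediately below the $k$ observations used. They do not cover ratios in which order statistics are skipped just above the threshold, such as the general Pickands ratio, and they give no rate of convergence.

\section{Multiple threshold test}\label{sec:test}

In \cite{CP} the null distribution of the test statistic depends on $\xi$, and under the composite hypothesis it is simulated at an estimated value. Theorem~\ref{thm:exact} allows one to compare laws of the residual $\CV$ instead of its values, and then the parameter disappears. In this section $r=0$ and $T$ is the $\CV$.

\subsection{Composite null hypothesis}

Let the data be iid from a continuous distribution $F$ on $(0,\infty)$. The null hypothesis is that $F$ is $\GPD(\xi,\psi)$ for some $\xi\in\R$ and $\psi>0$. As in \cite{ST}, we compute an invariant statistic on disjoint blocks. Here the blocks have different sizes, which play the role of different thresholds.

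Without looking at the values, form $B$ blocks of each of the sizes $k,k+1,\dots,k+m$. In a block of size $k+j$ compute $cv_{k,k+j}$, with the threshold $0$ when $j=0$. Let $\widehat\Phi_j$ be the empirical distribution function of the $B$ values obtained from blocks of size $k+j$, and put
\[
K_m=\max_{1\leq j\leq m}\ \sup_x\,\bigl|\widehat\Phi_j(x)-\widehat\Phi_0(x)\bigr| .
\]

\begin{cor}\label{cor:test}
Under the null hypothesis, the law of $K_m$ depends only on $m$ and $B$. For $0<\alpha<1$, the test that rejects when $K_m$ exceeds the $(1-\alpha)$-quantile of this law has level $\alpha$ for all $\xi\in\R$ and $\psi>0$. If $m\to\infty$ and $B/\log m\to\infty$, its power tends to one against every fixed continuous distribution on $(0,\infty)$ that is not a $\GPD$.
\end{cor}

\begin{proof}
Under the null hypothesis, the $(m+1)B$ values are iid with the continuous law $\nu_\xi$, and $K_m$ is a function of their ranks. This proves the first two assertions.

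The empirical distribution function of $B$ iid values is at uniform distance greater than $x$ from its mean with probability at most $2e^{-2Bx^2}$, see \cite{Massart}. Under the null hypothesis, therefore, $\Pr(K_m>x)\leq2(m+1)e^{-Bx^2/2}$, and the critical value tends to zero.

Let $\Phi_j$ be the distribution function of $cv_{k,k+j}$ under an alternative $F$. If all $\Phi_j$ with $j\geq1$ coincide, Theorem~\ref{thm:exact} shows that $F$ is a $\GPD$ shifted by some $x_->0$. Such a shift strictly decreases the $\CV$ computed over the threshold $0$, so $\Phi_0\neq\Phi_1$. In every case, then, $\Phi_j\neq\Phi_0$ for some fixed $j$. With probability tending to one, $K_m$ exceeds half the uniform distance between them.
\end{proof}

The critical values can be obtained from uniform variables. No claim of efficiency is made, since the blocks discard information.

\subsection{Threshold selection}

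The stopping rule of \cite{CP} can be run with this test; see \cite{BD} for a review of related rules. Let $F$ be continuous, and fix candidate thresholds $t_0<\dots<t_J<x_+$. Apply the test to the excesses over each of them in turn, keeping the excesses in order of arrival. Select the first threshold that is not rejected. Here $m$ and $B$ are functions of the number of excesses that grow as in Corollary~\ref{cor:test}, and a threshold with too few excesses to form the blocks is not rejected.

Suppose that the residual distribution is exactly $\GPD$ over at least one candidate, and let $t_*$ be the smallest such candidate. Given their number, the excesses over a fixed threshold are iid. The procedure can pass beyond $t_*$ only by rejecting at $t_*$, so this has probability at most $\alpha$ for every sample size. By Corollary~\ref{cor:test}, the probability of stopping below $t_*$ tends to zero as the sample size grows. Both statements hold for every real extreme value index.

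\end{document}
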